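# Comparing the Gradient and Conjugate Function Bound with Jensen's Bound on Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that Jensen's lower bound on the expectation of a convex function has error $\varepsilon$ on $N$ cells. We ask how many cells the Birge–Teboulle upper bound needs in order to do nearly as well. We consider densities that are finite products of log-concave functions of linear forms, and convex functions whose tangent planes have bounded heights at some point. For each $k$, $O(N^k)$ cells give error $O(\varepsilon^{k/(k+1)})$, with a constant at most linear in the dimension. For each such density we determine exactly which powers of $\varepsilon$ can be reached with each power of $N$. The dependence on the dimension is also sharp in the worst case.

**Keywords:** Bounds, Convex Functions, Log-Concave Densities, Partitions, Stochastic Programs

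## 1. INTRODUCTION

The expected value of a convex function $\phi$ of a random vector $X\in\mathbb R^n$ is often enclosed between two bounds, which are then tightened by partitioning the support (Huang, Ziemba and Ben-Tal [1977], Birge and Wets [1986]). The upper bound is usually the expensive one. Jensen's lower bound uses one function value per cell, while the Edmundson–Madansky bound (Madansky [1959]) uses $2^n$ values on a box. Birge and Teboulle [1987] gave the alternative

$$E\phi(X)\le EX^T\nabla\phi(X)-\phi^*(E\nabla\phi(X)),\tag{1.1}$$

which sharpens an inequality of Slater [1981]. In their examples (1.1) is sometimes exact, sometimes as accurate as Jensen's bound, and sometimes much worse. This suggests a question. If a given function is easy to bound from below, must it be easy to bound from above by (1.1)?

The two errors are averages of one Bregman distance, taken with its arguments in opposite orders (Banerjee et al. [2005], Nielsen and Nock [2009]). Kindermann [2018] studies conditions on $\phi$ under which the two orders are comparable. Boutoille and Pagès [2026] obtain asymptotic errors, as the number of cells grows, for smooth functions with positive definite Hessian. For general convex functions, the closest estimate we know is that of Delalande and Mérigot [2023], who bound the distance between two gradients by a fixed power of the distance between the functions.

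We assume neither smoothness nor strict convexity, and we find that the power depends on the number of cells. Let $\varepsilon_N$ be the least Jensen error on $N$ cells, and let $\delta_M$ be the least error of (1.1) on $M$ cells. Suppose that the density is a product of $m$ log-concave functions of linear forms. This covers normal vectors, vectors with independent log-concave components, and their truncations to polyhedra. For every $k\ge1$ we prove

$$\delta_M\le (k+1)\,B^{1/(k+1)}(2n\varepsilon_N)^{k/(k+1)},\qquad M=1+N\bigl(2(N+m+k)\bigr)^{k-1}.\tag{1.2}$$

The constant $B$, defined in Section 2, is finite for polyhedral functions and for Lipschitz functions on a bounded support. For a fixed density of this kind, the best exponent with $O(N^\alpha)$ cells is $\lfloor\alpha\rfloor/(\lfloor\alpha\rfloor+1)$ when $\alpha<\lceil n/2\rceil$. For larger $\alpha$, every exponent below one is possible, but one itself is not. Throughout we count cells, and not the work of integrating the gradient over them.

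Section 2 treats one cell, and Section 3 proves (1.2). Sections 4 and 5 establish sharpness in fixed and in high dimension. Section 6 gives a linear estimate for uniform distributions on polytopes, and Section 7 concludes.

## 2. A COMPARISON ON ONE CELL

Let $X$ have a log-concave density $f$ on $\mathbb R^n$, and let $S$ be the interior of its support. We say that $f$ has *order* $q$ if

$$f(x)=\prod_{j=1}^q f_j(w_j^Tx)\quad\text{a.e.},$$

where each $f_j$ is log-concave on $\mathbb R$ and $w_j\neq0$. Constant factors and indicators of intervals are allowed.

Let $\phi$ be finite and convex on an open convex set $U\supseteq S$, and put $\phi^*(y)=\sup_{a\in U}(a^Ty-\phi(a))$. The gradient exists almost everywhere. We assume that $\phi(X)$, $\nabla\phi(X)$ and $X^T\nabla\phi(X)$ are integrable. Sets of probability zero are ignored. For a finite Borel partition $\mathcal A$ of $S$, define

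$$J(\mathcal A)=\sum_{A\in\mathcal A}P(A)\,\phi(E[X\mid A]),$$

$$C(\mathcal A)=EX^T\nabla\phi(X)-\sum_{A\in\mathcal A}P(A)\,\phi^*(E[\nabla\phi(X)\mid A]).$$

Then $J(\mathcal A)\le E\phi(X)\le C(\mathcal A)$. Put

$$\varepsilon_N=\inf_{|\mathcal A|\le N}\bigl(E\phi(X)-J(\mathcal A)\bigr),\qquad \delta_M=\inf_{|\mathcal A|\le M}\bigl(C(\mathcal A)-E\phi(X)\bigr).$$

We also write $\varepsilon(A)=E[\phi(X)\mid A]-\phi(E[X\mid A])$ and

$$D(a,x)=\phi(a)-\phi(x)-(a-x)^T\nabla\phi(x),\qquad D(\Gamma,x)=\min_{a\in\Gamma}D(a,x).$$

The points of the finite set $\Gamma\subset U$ are called *nodes*. Finally, let

$$B=\inf_{a\in U}\ \operatorname{ess\,sup}D(a,X).$$

If $\phi$ is $L$-Lipschitz, then $B\le2L\operatorname{diam}S$. If $\phi$ is polyhedral, then $B$ is finite on any support.

The first lemma is the usual description of the two errors in terms of centroids.

**Lemma 2.1**

(a) $\delta_M=\inf_{|\Gamma|\le M}ED(\Gamma,X)$. In particular, $\delta_M\le B$.

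(b) $\varepsilon_N=\inf_u E(\phi-u)(X)$, where $u$ ranges over maxima of at most $N$ affine minorants of $\phi$. If $u$ coincides with one of these minorants on each of the disjoint sets $A_i$, then

$$\sum_iP(A_i)\varepsilon(A_i)\le E(\phi-u)(X).\tag{2.1}$$

**Proof:** By the definition of $\phi^*$,

$$C(\mathcal A)-E\phi(X)=\sum_A\inf_aE[D(a,X);A].$$

For given nodes, the best partition assigns each $x$ to a node minimizing $D(a,x)$. This proves (a).

For an affine minorant $\ell$ we have $\varepsilon(A)\le E[(\phi-\ell)(X)\mid A]$, with equality when $\ell$ supports $\phi$ at $E[X\mid A]$. The inequality gives (2.1), and hence $\varepsilon_N\le E(\phi-u)(X)$. For the reverse inequality, take the maximum of the supporting functions associated with a partition. □

**Theorem 2.1** Let $\bar x=EX$, $t>0$ and $b\ge0$. There is a Borel set $G$ such that

$$E[D(\bar x,X);G]+b\,P(G^c)\le\frac{\varepsilon_1}{t}+2ntb.\tag{2.2}$$

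If $f$ has order $q$, then $G$ can be taken to be a polyhedron whose complement splits into at most $2q+1$ polyhedra. On each of these the conditional density has order $q+1$.

**Proof:** Translate so that $\bar x=0$. This point lies in $S$. By subtracting supporting affine functions at $0$, write

$$f(x)=f(0)\exp\Bigl(-\lambda(x)-\sum_{j\ge1}W_j(x)\Bigr),$$

where $\lambda$ is linear and each $W_j:\mathbb R^n\to[0,\infty]$ is convex with $W_j(0)=0$. In general we use one term $W_1$. If $f$ has order $q$, we use $q$ terms, with $W_j$ depending only on $w_j^Tx$.

For $0<r<1$ we have $f(rx)\ge e^{(1-r)\lambda(x)}f(x)$. The set $H=\{\lambda>0\}$ is a cone, so

$$P(H)=r^n\int_Hf(rx)\,dx\ge r^n\bigl(P(H)+(1-r)E\lambda_+(X)\bigr).$$

Letting $r\uparrow1$ gives $E\lambda_+(X)\le n$. Since $E\lambda(X)=0$, we also have $E\lambda_-(X)\le n$.

Put $s=1+t$, and define the nonnegative functions

$$\Delta_0(x)=t\lambda_+(x),\qquad\Delta_j(x)=W_j(sx)-W_j(x)\quad(j\ge1),$$

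with $\Delta_j=\infty$ where $W_j=\infty$. Let the $\xi_j$ be independent standard exponential variables, and let

$$G=\{x:\Delta_j(x)\le\xi_j\text{ for all }j\ge0\}.$$

A given $x$ belongs to $G$ with probability $p(x)=\exp(-\sum_j\Delta_j(x))$, and

$$p(x)f(x)=f(sx)\,e^{-t\lambda_-(x)}.\tag{2.3}$$

By a change of variables and Jensen's inequality,

$$\int pf=s^{-n}Ee^{-(t/s)\lambda_-(X)}\ge e^{-2nt}\ge1-2nt.\tag{2.4}$$

Let $g$ be $\phi$ minus a supporting affine function at $0$. Then $g\ge0$, $g(0)=0$ and $Eg(X)=\varepsilon_1$. If $sx\in S$, the gradient inequality gives

$$D(0,x)=x^T\nabla g(x)-g(x)\le g(sx)/t.$$

Hence, by (2.3),

$$\int D(0,x)p(x)f(x)\,dx\le\frac1t\int g(sx)f(sx)\,dx\le\frac{\varepsilon_1}t.\tag{2.5}$$

By (2.4) and (2.5), inequality (2.2) holds on average over the $\xi_j$. It therefore holds for some choice of them.

Suppose now that $f$ has order $q$. For $j\ge1$, convexity shows that $\Delta_j$ is nondecreasing as $w_j^Tx$ moves away from zero in either direction. Thus $\Delta_j\le\xi_j$ confines $w_j^Tx$ to an interval, and $G$ is an intersection of at most $2q+1$ half-spaces $H_i$. Its complement is the disjoint union of the sets $(H_1\cap\dots\cap H_{i-1})\setminus H_i$. Each of these is defined by interval constraints on $w_1^Tx,\dots,w_q^Tx$ and $\lambda(x)$, so conditioning on it adds at most one factor. □

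**Remark 2.1** The bound on $E\lambda_+(X)$ is a form of a known inequality for log-concave functions (see Fradelizi [1997]). The device of one auxiliary variable for each factor is borrowed from Monte Carlo methods (Edwards and Sokal [1988], Michel, Kapfer and Krauth [2014]). Here it keeps $G$ polyhedral without introducing $q$ into (2.2).

## 3. A COMPARISON ON $N$ CELLS

We apply Theorem 2.1 again on each of the pieces that it leaves over.

**Lemma 3.1** Let $f$ have order $q$, and let $k\ge1$, $t>0$ and $b\ge0$. There is a set $\Gamma\subset S$ of at most $(2q+2k)^{k-1}$ nodes such that

$$E\min\{b,D(\Gamma,X)\}\le\frac{k\varepsilon_1}t+b(2nt)^k.\tag{3.1}$$

For $k=1$ this holds for every log-concave density.

**Proof:** For $k=1$, take $\Gamma=\{\bar x\}$ and use (2.2).

For $k\ge2$, apply Theorem 2.1 with $b'=b(2nt)^{k-1}$ in place of $b$. On each piece $A_i$ of $G^c$, induction gives a set $\Gamma_i$ for the conditional density, with parameters $q+1$ and $k-1$. Let $\Gamma$ consist of $\bar x$ and all the $\Gamma_i$. Then

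$$|\Gamma|\le1+(2q+1)(2q+2k)^{k-2}\le(2q+2k)^{k-1}.$$

The left side of (3.1) is at most

$$E[D(\bar x,X);G]+b'P(G^c)+\frac{k-1}t\sum_iP(A_i)\varepsilon(A_i).$$

The sum is at most $\varepsilon_1$ by (2.1), and (2.2) completes the proof. □

**Theorem 3.1** Let $f$ have order $m$, let $N,k\ge1$, and put $M=1+N(2(N+m+k))^{k-1}$. For every $a_0\in U$ and $b\ge0$,

$$\delta_M\le(k+1)\,b^{1/(k+1)}(2n\varepsilon_N)^{k/(k+1)}+E\bigl(D(a_0,X)-b\bigr)_+.\tag{3.2}$$

In particular, (1.2) holds if $B<\infty$. For $k=1$, so that $M=N+1$, both conclusions hold for every log-concave density.

**Proof:** Let $u$ be a maximum of at most $N$ distinct affine minorants $\ell_i$. Each cell $\{u=\ell_i\}$ is defined by at most $N-1$ linear inequalities. Its conditional density is therefore log-concave, and it has order $m+N-1$ if $f$ has order $m$.

Apply Lemma 3.1 on each cell, and let $\Gamma$ be the union of the resulting sets. We have $|\Gamma\cup\{a_0\}|\le M$ and

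$$D(\Gamma\cup\{a_0\},x)\le\min\{b,D(\Gamma,x)\}+(D(a_0,x)-b)_+.$$

Take expectations, use (2.1), and take the infimum over $u$. This gives

$$\delta_M\le\frac{k\varepsilon_N}t+b(2nt)^k+E(D(a_0,X)-b)_+.$$

The choice $2nt=(2n\varepsilon_N/b)^{1/(k+1)}$ yields (3.2). If $\varepsilon_N=0$ or $b=0$, let $t$ tend to $0$ or $\infty$ instead. When $b>B$, the last term vanishes for a suitable $a_0$. Letting $b\downarrow B$ gives (1.2). □

**Remarks 3.1**

(1) If $0<2n\varepsilon_N<B<\infty$, the choice $k=\lceil\log(B/(2n\varepsilon_N))\rceil$ gives $\delta_M\le2e(k+1)n\varepsilon_N$. The number of cells is then quasi-polynomial in $N$, $m$ and $B/\varepsilon_N$.

(2) Inequality (3.2) is useful when $B=\infty$. Let $X$ be standard normal and let $\phi$ be $L$-Lipschitz. Then $D(0,x)\le2L|x|$. With $a_0=0$, $b=2L(\sqrt n+r)$ and $r\ge1$, Gaussian concentration bounds the last term of (3.2) by $2Le^{-r^2/2}$.

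(3) At $y=\nabla\phi(x)$ we have $D(a,x)=\phi^*(y)-(a^Ty-\phi(a))$. Thus, for fixed $k$, an approximation of $\phi$ by $N$ affine pieces under the law of $X$ yields an approximation of $\phi^*$ by polynomially many pieces under the law of $\nabla\phi(X)$.

(4) There is no converse estimate. For $\phi(x)=|x|$ and a standard normal vector in $\mathbb R^2$, we have $\delta_1=0$, while $\varepsilon_N>0$ for every $N$.

## 4. SHARPNESS IN FIXED DIMENSION

Fix the density. Call a pair $\alpha\ge0$, $0<\theta\le1$ *admissible* if there is a constant $K\ge1$ such that

$$\delta_{\lceil KN^\alpha\rceil}\le K\,B^{1-\theta}\varepsilon_N^\theta$$

for all $N$ and all $\phi$ with $0<B<\infty$. Since $\delta_M\le B$, lowering $\theta$ preserves admissibility.

**Lemma 4.1** Let $T$ be an $n$-simplex and let $u$ be a maximum of $N$ affine functions. After a generic, arbitrarily small lowering of their constant terms, $T$ can be divided into $O_n(N^{\lceil n/2\rceil})$ simplices on which $u$ is affine.

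**Proof:** For $y_0>\max_Tu$, the $(n+1)$-polytope $\{(x,y):x\in T,\ u(x)\le y\le y_0\}$ has at most $N+n+2$ facets. It is simple for generic constant terms, because $n+2$ constraints active at one point would impose a nontrivial affine equation on these terms.

By the upper bound theorem (McMullen [1970]), a $d$-polytope with $F$ facets has $O_d(F^{\lfloor d/2\rfloor})$ vertices. Each vertex of our simple polytope belongs to $(n+1)!$ complete flags of faces. The barycentric subdivision of the boundary therefore has $O_n(N^{\lceil n/2\rceil})$ simplices of dimension $n$. Project those lying in the graph of $u$ onto $T$. □

**Theorem 4.1** Let $f$ be any density of finite order on $\mathbb R^n$.

(a) If $\alpha<\lceil n/2\rceil$, then $(\alpha,\theta)$ is admissible if and only if $\theta\le\lfloor\alpha\rfloor/(\lfloor\alpha\rfloor+1)$.

(b) If $\alpha\ge\lceil n/2\rceil$, then $(\alpha,\theta)$ is admissible if and only if $\theta<1$.

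**Proof:** Sufficiency in (a) is vacuous for $\alpha<1$. Otherwise it follows from Theorem 3.1 with $k=\lfloor\alpha\rfloor$.

For sufficiency in (b), let $f$ have order $m$, and fix $k$ with $k/(k+1)\ge\theta$. Given $\zeta>0$, choose a simplex $T$ with $P(T^c)\le\zeta$. By Lemmas 2.1 and 4.1, there is a $u$ with $E(\phi-u)(X)\le\varepsilon_N+\zeta$ that is affine on each of $O_n(N^{\lceil n/2\rceil})$ simplices dividing $T$. The conditional densities have order $m+n+1$.

Apply Lemma 3.1 on these simplices and add one node, as in Theorem 3.1. For every $b>B$ and $t>0$ we obtain

$$\delta_M\le k(\varepsilon_N+\zeta)/t+b(2nt)^k+b\zeta,\qquad M=O_{n,m,k}(N^{\lceil n/2\rceil}).$$

Let $\zeta\downarrow0$ and $b\downarrow B$, and minimize over $t$.

Necessity in (a) and (b) is proved in Examples 4.1 and 4.2, respectively. □

**Example 4.1** Let $k\ge0$ and $2k+1\le n$. All our quantities are invariant under affine changes of variable, so we may assume $[-2,2]^n\subset S$. Then $f$ is bounded below by a positive constant on this cube. Like every log-concave density, it is bounded above by a multiple of $e^{-c|x|}$ for some $c>0$.

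Name the first $2k+1$ coordinates $s_0,\dots,s_k,z_1,\dots,z_k$, and set $z_0=0$. For an integer $p\ge2$ and $0<\gamma<1$, put

$$\chi(s)=\frac1p\sum_{i=1}^{p-1}\Bigl(s-\frac ip\Bigr)_+,\qquad y_j=\chi(s_j)+z_j,$$

$$u=\max_{0\le j\le k}y_j,\qquad\bar u=\frac1{k+1}\sum_{j=0}^ky_j,\qquad\phi=\max\{u,\bar u+\gamma\}.$$

The function $u$ is a maximum of $N=(k+1)p$ affine functions. Every affine piece of $\phi$ is at least $-1$ at the origin, and $\phi(0)=\gamma$. Hence $B\le2$.

Let $H=\{u<\bar u+\gamma\}$, so that $0\le\phi-u\le\gamma1_H$. On $H$ we have $|y_j-y_0|<(k+1)\gamma$ for every $j$. Integrating first over $z_1,\dots,z_k$ gives $P(H)\le c_1\gamma^k$. Therefore

$$\varepsilon_N\le c_1\gamma^{k+1}.\tag{4.1}$$

Near a point $x\in H$ we have $\phi=\bar u+\gamma$, while $\phi\ge\bar u+\gamma$ everywhere. Thus

$$D(a,x)\ge\frac1{k+1}\sum_{j=0}^kD_\chi(a_j,s_j),$$

where $a_j$ is the $s_j$-coordinate of $a$ and $D_\chi$ is the Bregman distance of $\chi$.

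Let $I_1,\dots,I_p$ be the intervals of linearity of $\chi$. If $s$ is interior to $I_i$ and $\operatorname{dist}(a_j,I_i)\ge1/p$, then $D_\chi(a_j,s)\ge p^{-2}$. A number is at distance less than $1/p$ from at most three of these intervals.

Suppose that $|\Gamma|\le M<(p/3)^{k+1}$. By counting, there is a tuple $(i_0,\dots,i_k)$ such that every node has $\operatorname{dist}(a_j,I_{i_j})\ge1/p$ for some $j$. Consider the set on which

$$s_j\in I_{i_j}\cap[0,1]\quad(0\le j\le k),\qquad y_0-\gamma<y_j<y_0\quad(1\le j\le k),$$

and the remaining coordinates lie in $[0,1]$. It is contained in $H\cap[-2,2]^n$ and has volume $p^{-k-1}\gamma^k$. On it, $D(\Gamma,x)\ge p^{-2}/(k+1)$. Hence

$$\delta_M\ge c_2\,p^{-k-3}\gamma^k\qquad\text{for }M<(p/3)^{k+1}.\tag{4.2}$$

The positive constants $c_1,c_2$ do not depend on $p$ or $\gamma$.

Now suppose that $(\alpha,\theta)$ is admissible with constant $K$, and that $\alpha<\lceil n/2\rceil$. Then $k=\lfloor\alpha\rfloor$ satisfies $2k+1\le n$. Fix $p$ so large that $\lceil KN^\alpha\rceil<(p/3)^{k+1}$. As $\gamma\downarrow0$, (4.1) and (4.2) force $\theta\le k/(k+1)$. □

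**Example 4.2** We show that $\delta_M/\varepsilon_1$ is unbounded over polyhedral functions for each fixed $M$. Let $\omega\le\infty$ be the upper end of the support of $X_1$. For $z<\omega$, put

$$\bar F(z)=P(X_1>z),\qquad\mu(z)=E[X_1-z\mid X_1>z].$$

For fixed $z'<\omega$, the ratio $(z-z')/\mu(z)$ tends to infinity as $z\uparrow\omega$. For finite $\omega$ this follows from $\mu(z)<\omega-z$. For infinite $\omega$ it holds because $\bar F$ is log-concave, so that $\mu$ is nonincreasing.

Given $R\ge2$, put $L=3M+3$. We can choose $z_0<\dots<z_L<\omega$ successively so that

$$z_j-z_{j-1}\ge\max\{R\mu(z_j),\mu(z_{j-1})\},\qquad\bar F(z_j)\le\bar F(z_{j-1})/R.$$

Let $\phi(x)=\sum_{j=1}^Lc_j(x_1-z_j)_+$, with $c_j=1/(\bar F(z_j)\mu(z_j))$. Then $\varepsilon_1\le E\phi(X)=L$.

A number belongs to at most three of the $3M+1$ intervals $(z_{j-1},z_{j+2})$, $1\le j\le L-2$. Given $M$ nodes, one of these intervals therefore contains none of their first coordinates. For that $j$ and $x_1\in(z_j,z_{j+1})$,

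$$D(\Gamma,x)\ge\min\{c_j(z_j-z_{j-1}),\ c_{j+1}(z_{j+2}-z_{j+1})\}\ge R/\bar F(z_j).$$

The event $X_1\in(z_j,z_{j+1})$ has probability at least $\bar F(z_j)/2$. Thus $\delta_M\ge R/2$, and $\theta=1$ is never admissible. □

The next example shows that the finite order assumption cannot be dropped.

**Example 4.3** Let $X$ be uniform on the unit disc, and let $\phi(x)=(|x|-1+\gamma)_+$ with $0<\gamma<1/2$. Then $B\le1$ and $\varepsilon_1\le2\gamma^2$. The annulus $|x|>1-\gamma$ has probability at least $\gamma$, and on it

$$D(a,x)=\max\{|a|,1-\gamma\}-a^Tx/|x|.$$

Given $M$ nodes, at least half of all directions make an angle of at least $\pi/(2M)$ with every nonzero node. Hence $\delta_M\ge\frac\gamma4\bigl(1-\cos\frac\pi{2M}\bigr)$. For this density no exponent above $1/2$ is admissible, whatever $\alpha$ may be. □

## 5. SHARPNESS IN HIGH DIMENSION

The constant in (4.2) deteriorates as $N$ grows. In high dimension this loss can be avoided, and the power of $n$ in (1.2) turns out to be necessary.

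**Theorem 5.1** Let $k\ge1$ and $0<\eta<1$. There is a constant $c=c(k,\eta)>0$ with the following property. For every sufficiently large multiple $n$ of $k+1$, there are an integer $N\ge2^{n/(k+1)}$ and a polytope in $\mathbb R^n$ with at most $N$ facets such that, when $X$ is uniform on this polytope, each $\sigma\in(0,1]$ admits a polyhedral $\phi$ with

$$B\le1,\qquad2n\varepsilon_N\le\sigma^{k+1},\qquad\delta_M\ge c\,\sigma^k\quad\text{for all }M\le N^{k+1-\eta}.$$

For comparison, Theorem 3.1 gives $\delta_M\le(k+1)\sigma^k$ for these functions with $M=O_k(N^k)$.

**Proof:** Write $n=(k+1)d$. Fix $\rho\in(0,1/10)$ so small that

$$(3/\rho)^{k+1-\eta}(10\rho)^{k+1}<1.\tag{5.1}$$

Let $Z$ be a maximal $\rho$-separated subset of the unit sphere in $\mathbb R^d$. By comparison of volumes, $|Z|\le(3/\rho)^d$, and a ball of radius $2\rho$ contains at most $5^d$ points of $Z$. By maximality, the function $h(s)=\max_{z\in Z}z^Ts$ satisfies

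$$(1-\rho^2/2)|s|\le h(s)\le|s|.\tag{5.2}$$

Let $Q=\{h\le1\}$, and let $X=(X_0,\dots,X_k)$ be uniform on $Q^{k+1}$. By homogeneity, the variables $R_j=h(X_j)$ and $Z_j=\nabla h(X_j)$ are all independent. Each $R_j$ has density $dr^{d-1}$ on $[0,1]$.

Put $N=1+(k+1)\lfloor(3/\rho)^d\rfloor$ and $\gamma=\sigma/(2n)$, and define

$$u=\max\{\tfrac12,h(x_0),\dots,h(x_k)\},\qquad\bar u=\frac1{k+1}\sum_jh(x_j),\qquad\phi=\max\{u,\bar u+\gamma\}.$$

Then $D(0,x)\le1/2$, so $B\le1$. The difference $\phi-u$ is at most $\gamma$, and it vanishes unless $|R_j-R_0|<(k+1)\gamma$ for all $j$. That event has probability at most $(2(k+1)\gamma d)^k=\sigma^k$. Hence $2n\varepsilon_N\le\sigma^{k+1}$.

Let $H$ be the event that $R_0>1-1/(4d)$ and $R_0-\gamma<R_j<R_0$ for all $j\ge1$. We have $\gamma\le1/(4d)$, and $dr^{d-1}\ge d/2$ for $r\ge1-1/(2d)$. Therefore

$$P(H)\ge\frac18\Bigl(\frac{d\gamma}2\Bigr)^k=\frac18\Bigl(\frac\sigma{4k+4}\Bigr)^k.\tag{5.3}$$

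On $H$ we have $\bar u+\gamma>u$. Put $\psi(v,z)=\max\{\frac12,h(v)\}-z^Tv$, which is nonnegative for $z\in Z$. Since $\phi(a)\ge u(a)$,

$$D(a,X)\ge\frac1{k+1}\sum_{j=0}^k\psi(a_j,Z_j)-\gamma\quad\text{on }H.\tag{5.4}$$

We next bound the probability that one term of this sum is small. If $\psi(v,z)\le\rho^2/4$, then $|v|\ge z^Tv\ge1/4$, and (5.2) gives $z^Tv\ge(1-3\rho^2/2)|v|$. Thus $z$ is within $2\rho$ of $v/|v|$. For fixed $v$, at most $5^d$ points $z$ qualify.

By (5.2), the facet of $Q$ with normal $z$ lies in a $(d-1)$-ball of radius $2\rho$. The cone over this facet has volume at most $\kappa_{d-1}(2\rho)^{d-1}/d$, where $\kappa_i$ is the volume of the unit $i$-ball. Since $\operatorname{vol}Q\ge\kappa_d\ge2\kappa_{d-1}/d$, we have $P(Z_j=z)\le(2\rho)^{d-1}$. Consequently, for every $v$,

$$P\bigl(\psi(v,Z_j)\le\rho^2/4\bigr)\le\pi_d:=5^d(2\rho)^{d-1}.$$

By (5.1), $N^{k+1-\eta}\pi_d^{k+1}\le1/2$ for large $d$. Take any $M\le N^{k+1-\eta}$ nodes. By independence and a union bound, with conditional probability at least $1/2$ given $H$, every node has $\psi(a_j,Z_j)>\rho^2/4$ for some $j$. If also $d\ge4/\rho^2$, then (5.4) gives $D(\Gamma,X)\ge\rho^2/(8k+8)$ on this event. Together with (5.3), this proves the theorem. □

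## 6. REFINING TO A LINEAR ESTIMATE

Example 4.2 shows that matching the Jensen error to within a constant factor requires a number of cells that depends on the accuracy. For uniform distributions on polytopes, a power of a logarithm is enough.

**Theorem 6.1** Let $X$ be uniform on a polytope in $\mathbb R^n$. There is a constant $K$, depending only on the polytope, such that if $B<\infty$, $\varepsilon>0$ and $\varepsilon_N\le\varepsilon$, then

$$\delta_M\le K\varepsilon\qquad\text{for }M\ge KN^{\lceil n/2\rceil}\log^n(2+B/\varepsilon).\tag{6.1}$$

For the cube, neither exponent in (6.1) can be lowered, even if the other is raised.

**Proof:** Triangulate the polytope and apply Lemma 4.1 to each simplex, using one generic perturbation for all of them. We obtain $u$ with $E(\phi-u)(X)\le2\varepsilon$, and $O(N^{\lceil n/2\rceil})$ simplices on whose interiors $g=\phi-u$ is convex and nonnegative.

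We use a Whitney-type decomposition of each such simplex $T$. Let $\beta_0,\dots,\beta_n$ be its barycentric coordinates, and put $L=\lceil\log_2(2+B/\varepsilon)\rceil$. For $l\in\{0,\dots,L-1\}^{n+1}$, define

$$A_l=\{x:2^{-l_i-1}<\beta_i(x)\le2^{-l_i}\text{ for all }i\}.$$

Some $\beta_i$ is always at least $1/(n+1)$, so only $O_n(L^n)$ of these cells are nonempty. They omit at most the fraction $n(n+1)2^{-L}$ of $T$.

Let $a_l$ be the centroid of $A_l$. For $x\in A_l$, put $x'=x+(x-a_l)/2$. Then

$$\tfrac14\,2^{-l_i}<\beta_i(x')\le\tfrac54\,2^{-l_i}.$$

Thus $x'$ is interior to $T$, and each point of $T$ arises in this way from at most $3^{n+1}$ cells. The gradient inequality gives

$$D(a_l,x)\le g(a_l)-g(x)+2g(x').$$

By Jensen's inequality, $g(a_l)-g(x)$ has a nonpositive integral over $A_l$. Therefore

$$\sum_l\int_{A_l}D(a_l,x)\,dx\le2\cdot3^{n+1}(2/3)^n\int_Tg.$$

Sum over $T$, and assign all omitted points to one node $a$ with $D(a,X)\le B+\varepsilon$. These points contribute at most $n(n+1)\varepsilon$. This proves (6.1).

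To see that the exponent of $N$ is optimal, use Example 4.1 with $k=\lceil n/2\rceil-1$, $\gamma=p^{-k-4}$ and $\varepsilon=c_1\gamma^{k+1}$. The logarithm in (6.1) is then $O(\log p)$. By (4.2), $\delta_M/\varepsilon\ge(c_2/c_1)p$ whenever $M<(p/3)^{\lceil n/2\rceil}$. Now let $p\to\infty$. The exponent of the logarithm is treated in the next example. □

**Example 6.1** Let $X$ be uniform on $[0,1]^n$, and let $\phi(x)=\prod_i(x_i+\gamma)^{-1}$ on $U=(-\gamma,\infty)^n$. Put $L=\log(1+1/\gamma)$ and $\varepsilon=E\phi(X)=L^n$. Then $\varepsilon_1\le\varepsilon$.

With $v_i=\log\frac{a_i+\gamma}{x_i+\gamma}$ and $v_0=-\sum_{i\ge1}v_i$, a direct calculation gives

$$\frac{D(a,x)}{\phi(x)}=\sum_{i=0}^n(e^{v_i}-1-v_i)\ge\max_{i\ge1}|v_i|-1.$$

The node $(1,\dots,1)$ shows that $B\le n\gamma^{-n-1}$. Hence $\log(2+B/\varepsilon)=O(L)$ as $\gamma\downarrow0$.

In the coordinates $\log(x_i+\gamma)$, the measure $\phi(x)\,dx$ is Lebesgue measure on a cube of side $L$. Cubes of half-side $R=\frac12L(2M)^{-1/n}$ centered at $M$ nodes cover at most half of it. Thus $\delta_M\ge(R-1)\varepsilon/2$. If $M=o(L^n)$ as $\gamma\downarrow0$, then $\delta_M/\varepsilon\to\infty$. □

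## 7. CONCLUSIONS

For densities of finite order and convex functions with $B<\infty$, an accurate Jensen bound guarantees an accurate gradient and conjugate function bound on polynomially many cells. The degree of the polynomial depends on the desired exponent of the error, and need not grow with the dimension. Below degree $\lceil n/2\rceil$, the best exponent increases only at the integers, through the values $1/2,2/3,3/4,\dots$. From that degree on, every exponent below one is attainable. For arbitrary log-concave densities the exponent $1/2$ is attained with one extra cell, and it cannot be improved in general.
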